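# Bag Query Containment and Injective Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under set semantics, a containment between conjunctive queries comes with a map between their answers. Under bag semantics, it says only that an injection exists. We ask when this injection can be written down. An *injective proof* is an algorithm that turns answers of one query into answers of the other, using rank and select probes to an index on a set of answers, and whose injectivity follows from the entries it reads. It has to be total only on totally uniform sets of answers, which suffices for containment.

Our first main result is that, for arbitrary Boolean conjunctive queries, an injective proof with a constant number of probes exists if and only if the max-information inequality of Abo Khamis, Kolaitis, Ngo and Suciu holds for all polymatroids. Otherwise, polynomially many probes are needed in the worst case. The existence of a constant-probe proof is therefore decidable, although bag containment is not. Our second main result is that, in the same model, an information inequality with integer coefficients has a constant-probe injective proof if and only if it is a Shannon inequality.

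## 1 Introduction

A Boolean conjunctive query $Q_1$ is contained in $Q_2$ under bag semantics, written $Q_1\preceq Q_2$, if on every database $Q_2$ has at least as many satisfying assignments, or *answers*, as $Q_1$. Under set semantics every containment has a visible reason. By the theorem of Chandra and Merlin [6], there is a homomorphism from $Q_2$ to $Q_1$, and composing with it turns answers of $Q_1$ into answers of $Q_2$. Chaudhuri and Vardi [7], who introduced bag containment, noted that a surjective homomorphism makes this map injective. Many bag containments are not of that kind.

Kopparty and Rossman [13] proved such containments using entropy. Abo Khamis, Kolaitis, Ngo and Suciu [2] extended their method and attached a max-information inequality to every pair of queries. They showed that its validity implies containment, that the converse holds for acyclic $Q_2$, and that containment is decidable when $Q_2$ is chordal and has a simple junction tree. Recently, Chen [8] and Konstantinidis, Li and Mogavero [12] proved that bag containment and the validity of information inequalities are both undecidable.

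This paper asks which containments can be proved by exhibiting the injection. A typical proof of this kind shows that a regular directed graph has no more triangles than pairs of edges with a common source. Number the out-neighbors of each vertex. Send the triangle $(a,b,c)$, where $c$ is the $i$-th out-neighbor of $b$, to $(a,b,b')$, where $b'$ is the $i$-th out-neighbor of $a$.

We allow such numberings for all projections of a set $P$ of answers of $Q_1$, and call them an *index*. An injective proof is given the claimed sizes of these projections. It may probe the index and compute arbitrarily. It must be correct for every claim, since a proof may not assume that the sizes obey the inequality being proved. Every true containment has such a proof if the whole index may be read, so the issue is the number of probes.

Our first main result is a gap theorem for all pairs of Boolean conjunctive queries. If the inequality of [2] holds for all *polymatroids*, then a constant number of probes suffices. If it does not, then for infinitely many claims the number of probes must be at least a fixed positive power of the claimed size of $P$. No acyclicity is assumed, and the two cases can be told apart in exponential time.

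Our second main result concerns information theory. Shannon inequalities are defined by a list of axioms, and Zhang and Yeung [18] showed that these axioms are incomplete. We show that the Shannon inequalities are exactly those with a constant-probe injective proof. In particular, the Zhang–Yeung inequality has none.

Both lower bounds come from one construction. The dictionary between databases and information theory in [2, Table 1] has an empty entry, opposite the polymatroids that are not entropic. We show that every strictly increasing, strictly submodular function behaves like the statistics of a database, as far as short encoding arguments can tell. The tree expression $E_T$ of [2] supplies the "probabilities" of the small pieces of this fictitious database.

## 2 Definitions

### 2.1 Queries and Inequalities

Queries are Boolean conjunctive queries with at least one variable, and every variable occurs in an atom. Databases are finite sets of facts. Thus $Q_1\preceq Q_2$ means that $|\hom(Q_1,\mathcal D)|\le|\hom(Q_2,\mathcal D)|$ for all $\mathcal D$.

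Let $V=\mathrm{vars}(Q_1)$ and $n=|V|$, and fix a linear order on $V$. Values come from a countable domain containing $V\times\mathbb N$. For a nonempty finite relation $P$ with attributes $V$, let $P_X$ be its projection on $X\subseteq V$. Let $\mathcal D_P$ be the smallest database in which every tuple of $P$ is an answer of $Q_1$. Following [2], $P$ is *totally uniform* if all marginals of the uniform distribution on $P$ are uniform.

Logarithms are in base 2. We write $XY$ for $X\cup Y$ and $h(Y|X)$ for $h(XY)-h(X)$. A *polymatroid* is a monotone submodular function $h:2^V\to\mathbb R$ with $h(\emptyset)=0$. The polymatroids form the cone $\Gamma_n$. We will use the particular polymatroid $h_0$ given by $h_0(v|X)=n-|X|$ for $v\notin X$.

Let $(T,\chi)$ be a rooted tree decomposition of $Q_2$, and let $\varphi\in\hom(Q_2,Q_1)$. For a node $\tau$ with parent $\tau'$, put $Y_\tau=\varphi(\chi(\tau))$ and $X_\tau=\varphi(\chi(\tau)\cap\chi(\tau'))$. At the root, $X_\tau=\emptyset$. The inequality of [2] is

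$$h(V)\le\max_{T,\varphi}\,(E_T\circ\varphi)(h),\qquad\text{where }\ (E_T\circ\varphi)(h)=\sum_\tau h(Y_\tau|X_\tau).\tag{1}$$

Merging a bag into an adjacent bag that contains it does not change this expression. We therefore use only *reduced* decompositions, where no such merge is possible. These have at most $|\mathrm{vars}(Q_2)|$ nodes. An empty maximum is $-\infty$.

An information inequality with integer coefficients can be written, with repetitions, as

$$\sum_i h(A_i)\le\sum_j h(B_j).\tag{2}$$

It is *valid* if it holds for all entropic functions, and *Shannon* if it holds on $\Gamma_n$.

### 2.2 Indexes

A *profile* is a family $s=(s_X)_{X\subseteq V}$ of positive integers such that $s_\emptyset=1$ and $s_X$ divides $s_Y$ whenever $X\subseteq Y$. Its *degrees* are $d_{Y|X}=s_{XY}/s_X$.

**Definition 2.1.** An *index* on $P$ with profile $s$ consists of functions
$$\mathrm{rank}_{v|X}:P_{Xv}\to[d_{v|X}]\qquad(X\subseteq V,\ v\notin X)$$
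that give different ranks to different tuples with the same $X$-part. A *slot* is a triple $(x,v,i)$ with $x\in P_X$, $v\notin X$ and $i\in[d_{v|X}]$. It is *empty* if no extension of $x$ in $P_{Xv}$ has rank $i$. The index is *full* if no slot is empty.

A relation has a full index if and only if it is totally uniform, and then $s_X=|P_X|$.

There are two kinds of *probes*.

- The probe $\mathrm{rank}_{v|X}(y)$ returns the rank of $y$, or $\bot$ if $y\notin P_{Xv}$.
- The probe $\mathrm{select}_{v|X}(x,i)$, for $i\in[d_{v|X}]$, returns the $v$-value of the extension of $x$ with rank $i$, or $\bot$ if $x\notin P_X$. If the slot is empty, the run *blocks*.

Let $X\subseteq Y$ and $y\in P_Y$. Add the variables of $Y\setminus X$ to $X$ in order, recording the rank at each step. The result is the *address of $y$ over $X$*, which we regard as an element of $[d_{Y|X}]$. If $X$ is not mentioned, it is empty. The tuple $y$ is determined by $y_X$ and its address, and conversion in either direction takes at most $n$ probes.

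### 2.3 Injective Proofs

An *algorithm* assigns to each input a deterministic decision tree of probes. Its *cost* is the maximum depth. We place no restriction on the computation between probes.

**Definition 2.2.** An *injective proof of order $m$* for $Q_1\preceq Q_2$ consists of one algorithm for each profile $s$. For every relation $P$, every index on $P$ with profile $s$, and inputs from $P^m$, we require that:

1. a run that does not block outputs an element of $\hom(Q_2,\mathcal D_P)^m$;
2. non-blocking runs on different inputs have different outputs.

An injective proof for (2) is defined in the same way, with inputs in $(\prod_iP_{A_i})^m$ and outputs in $(\prod_jP_{B_j})^m$.

On a full index no run blocks, so the algorithm computes an injection. The requirement for the other indexes is what makes it a proof: injectivity must follow from the entries read. Without this requirement, any valid inequality (2) could be "proved" by converting the input to a number and that number to an output. Such a conversion is injective only because (2) is already known.

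A proof is *oblivious* if it runs one fixed sequence of projections and probes for all profiles and inputs. An oblivious proof makes no comparisons, does no arithmetic on ranks, and has constant cost.

**Example 2.3.** Consider Vee's example from [13]:
$$Q_1=R(a,b)\wedge R(b,c)\wedge R(c,a),\qquad Q_2=R(y_1,y_2)\wedge R(y_1,y_3).$$
After rotating the triangle, we may assume $d_{c|b}\le d_{b|a}$. Then
$$f\mapsto\big(f_a,\ f_b,\ \mathrm{select}_{b|a}(f_a,\mathrm{rank}_{c|b}(f_b,f_c))\big)$$
is an injective proof of order 1 and cost 2.

Injective proofs of unrestricted cost are sound and complete (Appendix A).

**Proposition 2.4.** A containment holds, or an inequality (2) is valid, if and only if it has an injective proof. In that case it has one of order 1 and cost $O(s_V)$.

Hidden constants may depend on the queries, the inequality and the order, but not on the profile.

## 3 Main Results

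### 3.1 Containments with Injective Proofs

**Theorem 3.1.** For Boolean conjunctive queries $Q_1,Q_2$, the following are equivalent.

- (i) Inequality (1) holds for all polymatroids.
- (ii) $Q_1\preceq Q_2$ has an injective proof of order 1 and cost $O(1)$.
- (iii) $Q_1\preceq Q_2$ has an oblivious injective proof of some order.
- (iv) $Q_1\preceq Q_2$ has an injective proof of some order and cost $s_V^{o(1)}$.

If they fail, there are $\varepsilon>0$ and a sequence of profiles with $s_V\to\infty$ on which every injective proof has cost $\Omega(s_V^{\varepsilon})$. The conditions are decidable in exponential time.

There are thus three cases: constant cost, polynomial cost, and no proof at all. By [8], no algorithm separates the last two.

When $Q_2$ is chordal and has a simple junction tree, it is shown in [2] that containment implies (i). This gives the following.

**Corollary 3.2.** If $Q_2$ is chordal and has a simple junction tree, then every true containment $Q_1\preceq Q_2$ has an injective proof of order 1 and constant cost.

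### 3.2 A Characterization of Shannon Inequalities

**Theorem 3.3.** If (2) is a Shannon inequality, then it has an injective proof of order 1 and constant cost, and an oblivious one of some order. Otherwise, there are $\varepsilon>0$ and a sequence of profiles with $s_V\to\infty$ on which every injective proof has cost $\Omega(s_V^\varepsilon)$.

**Example 3.4.** The Zhang–Yeung inequality [18] has eleven terms on each side:
$$\begin{aligned}&h(a)+2h(c)+2h(d)+h(ab)+4h(acd)+h(bcd)\\&\qquad\le 3h(ac)+3h(ad)+3h(cd)+h(bc)+h(bd).\end{aligned}\tag{3}$$
Let $h^*$ be 16 on singletons, 31 on $ab$, 25 on the other pairs, 33 on triples, and 34 on $abcd$. For $|X|=0,1,2,3$, the increments $h^*(v|X)$ lie in $\{16\}$, $\{9,15\}$, $\{2,8\}$ and $\{1\}$, respectively. Hence $h^*$ is a polymatroid. It turns (3) into $276\le275$. So (3) is valid but has no injective proof of constant cost.

**Example 3.5.** We turn (3) into a containment by the reduction of [2], in the form used in [8]. Let $A_i$ and $B_j$ be the sets in (3), and let $Q_1$ consist of 12 disjoint copies of
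$$R(a,b,c,d)\wedge\bigwedge_jS_{B_j}(B_j).$$
The query $Q_2$ has a central $R$-atom. For each $i$ it has another $R$-atom, which shares the positions $A_i$ with the central one and has fresh variables elsewhere. For each $j$ it has an atom $S_{B_j}$ on fresh variables.

The query $Q_2$ is acyclic, and (3) implies $Q_1\preceq Q_2$ [8, Lemma 4]. We check in Section 6.2 that (i) fails. This containment is therefore true, but every injective proof of it needs polynomially many probes.

### 3.3 Incompressible Profiles

**Definition 3.6.** A profile is *$K$-strict* if $d_{v|X}\ge K$ for all $v\notin X$, and $d_{v|X}\ge K\,d_{v|Xw}$ for all distinct $v,w\notin X$. A *compressor* for $s$ is an algorithm from $[M]$ to $[\lfloor M/2\rfloor]$, for some $M\ge2$, that is injective on its non-blocking runs for every index with profile $s$.

A compressor is an encoding argument showing that no totally uniform relation has profile $s$.

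**Theorem 3.7.** If $d_{v|Xw}\ge2d_{v|X}$ for some $X$ and distinct $v,w\notin X$, then $s$ has a compressor of cost at most $2n$. If $s$ is $K$-strict, then every compressor for $s$ has cost at least $c_nK^{1/4}$, where $c_n>0$ depends only on $n$.

Let $h$ be monotone and integer-valued, with $h(\emptyset)=0$. Put $s_X=N^{h(X)}K^{h_0(X)}$ with $K=\lceil\log N\rceil$. By the theorem, these profiles have compressors of bounded cost as $N\to\infty$ exactly when $h$ is not a polymatroid.

The lower bound also yields a search problem. Let $s_X=N^{h^*(X)}$, and let the values of attribute $v$ be $\{v\}\times[s_v]$. An instance consists of arbitrary tables of replies to all rank and select probes on such values. An address $\alpha\in[s_V]$ is *good* if the following three tests succeed without meeting $\bot$:

- following $\alpha$ in the select tables gives a tuple $f$;
- the rank tables give $f$ the address $\alpha$;
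- $\mathrm{select}_{v|X}(f_X,\mathrm{rank}_{v|X}(f_{Xv}))=f_v$ for all $X$ and $v\notin X$.

The task is to find an address that is not good.

**Corollary 3.8.** In every instance, a random address is a solution with probability at least $1-N^{-1/11}$. However, every many-one decision-tree reduction of this problem to finding a collision in a map $[M]\to[\lfloor M/2\rfloor]$ has depth $\Omega(N^{1/4})$.

In black-box terminology, the problem is in TFZPP but not in PWPP, and so it does not reduce to Lossy-Code. Black-box separations for TFZPP are already known [9]. The new feature is that this one comes from a single classical inequality on four variables.

## 4 From Shannon Inequalities to Injections

This section proves the upper bounds in Theorems 3.1 and 3.3. Here "injection" means an algorithm that is injective on its non-blocking runs.

### 4.1 Assembling a Homomorphism

**Lemma 4.1.** For each pair $(T,\varphi)$ there is an oblivious injection
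$$\Phi_{T,\varphi}:\prod_\tau[d_{Y_\tau|X_\tau}]\to\hom(Q_2,\mathcal D_P).$$
Suppose that $g=y_\tau\circ\varphi$ on each bag $\chi(\tau)$, for some $y_\tau\in P_{Y_\tau}$. Then $g$ is the image of the vector of addresses of the $y_\tau$ over $X_\tau$.

*Proof.* Given $(\alpha_\tau)$, work from the root down. Let $y_\tau$ be the tuple that agrees with the parent's tuple on $X_\tau$ and has address $\alpha_\tau$ over $X_\tau$. Put $g(z)=y_\tau(\varphi(z))$ for $z\in\chi(\tau)$. This is well defined by the running intersection property.

Each atom of $Q_2$ lies in some bag $\chi(\tau)$, its image under $\varphi$ is an atom of $Q_1$, and $y_\tau$ extends to a tuple of $P$. So $g$ is a homomorphism. It determines every $y_\tau$, and hence every $\alpha_\tau$. The last claim follows by induction from the root. ∎

The domain of $\Phi_{T,\varphi}$ has size $2^{(E_T\circ\varphi)(\log s)}$.

### 4.2 Oblivious Proofs

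We run the proof sequences of Abo Khamis, Ngo and Suciu backwards. Their argument for the next lemma is recalled in Appendix B.

**Lemma 4.2** ([3]). Let $L$ be a sum of terms $h(A)$, and let $E$ be a sum of terms $h(Y|X)$ with $X\subseteq Y$. Suppose $L\le E$ on $\Gamma_n$. Then, for some integer $k\ge1$, the rules in the left column of Table 1 rewrite $kE$ into a sum containing all terms of $kL$.

Let $f^\circ\in P$ be the tuple whose address consists of 1's. Represent the term $h(Y|X)$ by the set $\{y\in P_Y: y_X=f^\circ_X\}$, and a sum of terms by the product of these sets. For $y\in P_Y$ and $x\in P_X$, let $\mathrm{move}(y,x)$ be the extension of $x$ that has the same address over $X$ as $y$.

| Rule | Injection from the right side to the left side |
|---|---|
| $h(Y)\to h(X)+h(Y\mid X)$ | $(x,y)\mapsto\mathrm{move}(y,x)$ |
| $h(X)+h(Y\mid X)\to h(Y)$ | $y\mapsto(y_X,\mathrm{move}(y,f^\circ_X))$ |
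| $h(Y)\to h(X)$ | $x\mapsto\mathrm{move}(f^\circ_Y,x)$ |
| $h(I\mid I\cap J)\to h(IJ\mid J)$ | $y\mapsto y_I$ |

*Table 1: Rewriting rules and their injections, where $X\subseteq Y$.*

The first three maps are injective because a tuple is determined by its $X$-part and its address. The last is injective because $y_J=f_J^\circ$ is fixed. Fill the surplus terms of the final sum with projections of $f^\circ$, and compose the maps. This gives an oblivious injection from the set representing $kL$ to the set representing $kE$. For a Shannon inequality (2), it is an injective proof of order $k$.

Now suppose that (1) holds on $\Gamma_n$. This cone is rational and polyhedral. By linear programming duality, some rational convex combination of the expressions $E_T\circ\varphi$ dominates $h(V)$ on $\Gamma_n$. Clearing denominators gives
$$m\,h(V)\le\sum_{\ell=1}^m(E_{T_\ell}\circ\varphi_\ell)(h).$$
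Apply the construction to this inequality, convert the resulting tuples to addresses, and use Lemma 4.1. The result is an oblivious proof of order $km$. Thus (i) implies (iii).

### 4.3 Proofs of Order One

Given a profile, a set $X$ and distinct $v,w\notin X$, put $p=s_{Xvw}$ and $q=s_{Xv}s_{Xw}/s_X$. There is an injection $[p]\to[q]$ of cost at most $2n$. It finds the tuple $y\in P_{Xvw}$ with the given address, and outputs the address of $y_{Xw}$ together with $\mathrm{rank}_{v|X}(y_{Xv})$. Since $p/q=d_{v|Xw}/d_{v|X}$, this proves the first part of Theorem 3.7.

Call $(X,v,w)$ a *defect* if $q<p$. A defect can be applied to any interval $[M]$ with $M>q$. Cut the interval into blocks of size $p$ and a remainder, and compress each piece that has more than $q$ elements. This injects $[M]$ into $[M']$, where
$$M'=\lfloor M/p\rfloor\,q+\min(M\bmod p,\ q).$$
If $M\le p$, then $M'=q$. If $M>p$, then
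$$M'/M\le 2q/(p+q)\le\sqrt{q/p}.\tag{4}$$

**Lemma 4.3.** Let $L$ and the finitely many $E_\ell$ be sums as in Lemma 4.2, with $L\le\max_\ell E_\ell$ on $\Gamma_n$. For a profile $s$, put $h=\log s$, $M_0=2^{L(h)}$ and $M_1=\max_\ell2^{E_\ell(h)}$. Then there is an injection $[M_0]\to[M_1]$ whose cost is bounded independently of $s$.

*Proof.* Suppose we have injected $[M_0]$ into $[M]$, where $M_1<M\le M_0$. Call a defect *active* if $q<M$. Let $\delta$ be the largest value of $\log(p/q)$ over the active defects, or 0 if there are none.

Put $g=\min(h,\log M)$, and consider
$$g(Xvw)+g(X)-g(Xv)-g(Xw).$$
If $g(Xv)$ or $g(Xw)$ equals $\log M$, this is at most 0. Otherwise it equals $\log\min(p,M)-\log q$, which is at most $\delta$. Hence $g+\delta h_0$ is a polymatroid.

We have $L(g)\ge\min(L(h),\log M)=\log M$, and $g(Y|X)\le h(Y|X)$ for all $X,Y$. With $c=\max_\ell E_\ell(h_0)$, it follows that
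$$\log M\le L(g+\delta h_0)\le\max_\ell E_\ell(g+\delta h_0)\le\log M_1+c\delta.$$
In particular $\delta>0$.

Apply a defect attaining $\delta$ repeatedly. By (4), after at most $\lceil2c\rceil$ applications either $M\le M_1$ or this defect is inactive. In the second case, start again with the new $M$. An inactive defect stays inactive, so there are at most $n^22^n$ such phases. ∎

To prove that (i) implies (ii), convert the input to its address and apply Lemma 4.3. Then apply $\Phi_{T,\varphi}$ for a pair that attains the maximum in (1) at $\log s$. For a Shannon inequality (2), convert between tuples and addresses at both ends.

## 5 Polymatroids as Databases

Fix a $K$-strict profile $s$ with $K\ge 1$, and put $h=\log s$. There may be no full index with this profile. We will nevertheless give weights to small pieces of one, and show that these weights behave almost like probabilities.

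### 5.1 Fragments

A value $(v,i)$ with $i\in[s_v]$ is *legal*, and $v$ is its *color*. Consider a graph whose vertices are legal values and in which adjacent vertices have different colors. A clique with color set $X$ is then an $X$-tuple. The empty clique is allowed. A *flag* of type $v|X$ is a pair $(x,u)$, where $x$ is such a clique and $u$ is a vertex of color $v\notin X$ adjacent to all of $x$.

**Definition 5.1.** A *fragment* is such a graph together with a rank in $[d_{v|X}]$ for each flag of type $v|X$. The flag $(\emptyset,(v,i))$ must have rank $i$, and distinct flags $(x,u),(x,u')$ of the same type must have distinct ranks.

A *slot* of a fragment is a triple $(x,v,i)$ as in Definition 2.1, with $x$ a clique. A vertex $u$ of color $v$ *fills* it if $(x,u)$ is a flag of rank $i$. We write $|G|$ for the number of vertices of $G$, and $F\sqsubseteq G$ if $F$ is an induced subgraph of $G$ with the same ranks.

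Two fragments are *compatible* if they induce the same fragment on their common vertices, and no slot is filled by different vertices in the two. In that case their union is a fragment extending both, because each clique of the union lies in one of them. Conversely, two fragments with a common extension are compatible.

A *free extension* of $G$ at an empty slot $(x,v,i)$ adds one vertex $u$ that fills the slot and has neighborhood exactly $x$. The ranks of the other new flags are subject to a single condition:

> $(*)$ For each $x'\subsetneq x$, the rank of $(x',u)$ is not yet used at $x'$ by a vertex of color $v$.

Indeed, the remaining new flags have $u$ in their clique, and they cannot clash because $u$ has at most one neighbor of each color. The rank of $(\emptyset,u)$ determines which value $u$ is. All degrees are at least $K$, so free extensions exist whenever $|G|<K$.

A fragment $H$ is *pure* if every clique lies in a clique of size $n$. These $n$-cliques form a relation $P(H)$. The tuples of its projections are the cliques of $H$, and the ranks form an index with profile $s$.

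**Lemma 5.2.** Let $F,F'$ be compatible chordal fragments with at most $t$ vertices each, where $t\ge1$ and $K\ge2nt$. Then some pure fragment extends both.

*Proof.* The union has at most $2t$ maximal cliques. Grow each of them to size $n$ by free extensions. This uses at most $2nt$ vertices in all. ∎

### 5.2 Weights

A chordal graph $G$ has a tree decomposition whose bags are cliques. Every clique lies in some bag. Writing $h(C)$ for the value of $h$ on the colors of $C$, define
$$e(G)=\sum_{\text{bags }C}h(C)-\sum_{\text{tree edges }CC'}h(C\cap C').$$
This is the expression $E_T$ of [2], which goes back to Lee [14].

The value does not depend on the decomposition. By Möbius inversion, write $h(C)=\sum_{x\subseteq C}\mu(x)$. The bags containing a given clique form a subtree, which has one more node than it has edges. Hence $e(G)$ is the sum of $\mu(x)$ over all cliques $x$.

**Lemma 5.3.** Let $u$ be a vertex of color $v$ in a chordal fragment $G$. Let $S$ be its neighborhood, and let $x\subseteq S$ be a clique with color set $X$. Then
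$$e(G)-e(G-u)\le h(v|X)-|S\setminus x|\log K,$$
with equality if $S=x$.

*Proof.* Deleting $u$ from all bags gives a decomposition of $G-u$. Root the subtree of bags containing $u$ at a bag $C_0\supseteq x\cup\{u\}$, and write $C'$ for the parent of $C$ in this subtree. Then
$$e(G)-e(G-u)=h(v\mid C_0-u)+\sum_{C\ne C_0}\Big[h(v\mid C-u)-h(v\mid (C\cap C')-u)\Big].$$
By strictness, each additional conditioning variable lowers $h(v|\cdot)$ by at least $\log K$. So the first term is at most $h(v|X)-|C_0\setminus(x\cup\{u\})|\log K$, and the term for $C$ is at most $-|C\setminus C'|\log K$. Each vertex of $S\setminus x$ is counted at the highest bag of the subtree that contains it. This proves the inequality.

If $S=x$, attach the bag $x\cup\{u\}$ to a bag containing $x$ in a decomposition of $G-u$. This gives equality. ∎

Let $\omega(G)$ be the product, over all flags of $G$, of the degree $d_{v|X}$ of the flag's type. The *weight* of a chordal fragment is
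$$\mathrm{wt}(G)=2^{e(G)}/\omega(G).$$
The empty fragment has weight 1.

**Lemma 5.4.** Let $(x,v,i)$ be an empty slot of a chordal fragment $G$.

- (a) The chordal one-vertex extensions of $G$ that fill the slot have total weight at most $(1+1/K)^{|G|}\,\mathrm{wt}(G)$.
- (b) The free extensions at the slot are chordal, and have total weight at least $(1-2^{n-1}|G|/K)\,\mathrm{wt}(G)$.

*Proof.* Fix the neighborhood $S\supseteq x$ of the new vertex. This fixes the ratio $\rho=\omega(G')/\omega(G)$ for the extensions $G'$ in question. One new rank is prescribed, so there are $\rho/d_{v|X}$ ways to choose the new ranks, some of which may be inadmissible. By Lemma 5.3, each admissible choice has weight at most
$$\mathrm{wt}(G)\,K^{-|S\setminus x|}\,d_{v|X}/\rho.$$
Thus $S$ contributes at most $K^{-|S\setminus x|}\,\mathrm{wt}(G)$. Summing over $S$ gives (a).

For $S=x$ the extension is chordal, and the displayed bound is an equality. There are fewer than $2^{n-1}$ sets $x'$ in $(*)$, and each excludes at most a fraction $|G|/K$ of the choices. This gives (b). ∎

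### 5.3 Strategies

A *strategy* starts from the empty fragment. At each step, depending on the history, it either stops or *requests* an empty slot of the current fragment. The reply may be any one-vertex extension that fills the slot. The fragments at which the strategy stops are its *leaves*, and its *depth* is the maximum number of requests.

Different runs of a strategy have incompatible leaves, because two different replies to the same request have no common extension.

**Lemma 5.5.** Consider a strategy of depth at most $r$, where $K\ge8\cdot2^nr^2$.

- (a) Its chordal leaves have total weight at most $1.04$.
- (b) Let $F$ be a chordal fragment with $|F|\le r$, and suppose that every leaf compatible with $F$ extends $F$. Then the chordal leaves extending $F$ have total weight at least $\frac78\mathrm{wt}(F)$.

*Proof.* All fragments on the way to a chordal leaf are chordal. By Lemma 5.4(a), the total in (a) is at most
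$$\prod_{j<r}(1+1/K)^j\le\exp(r^2/2K)\le\exp(1/32)<1.04.$$

For (b), run the strategy against a chordal fragment $H$ that extends the current fragment $G$. Initially $H=F$. If a requested slot is filled in $H$, reply by adding that vertex to $G$, with the edges and ranks it has in $H$. Otherwise, branch over all free extensions of $H$ at the slot, and add the new vertex to $G$ in the same way.

At all times $|H|\le2r$. By Lemma 5.4(b), the final fragments $H$ have total weight at least
$$(1-2^nr/K)^r\,\mathrm{wt}(F)\ge\tfrac78\mathrm{wt}(F).$$
Different branches end in different fragments $H$, since they give different fillings of the slot at which they separate.

At the end of a branch, $G$ is a leaf compatible with $F$, so $F\sqsubseteq G$. Every vertex of $H$ belongs to $F$ or to $G$. Therefore $H=G$, and each final $H$ is a chordal leaf extending $F$. ∎

The next lemma says that mutually exclusive events have total "probability" not much above 1. Its proof adapts the argument of Blum and Impagliazzo [4] for turning certificates into decision trees.

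**Lemma 5.6.** Let $t\ge1$ and $K\ge8^{n+1}n^2t^4$. Every family $\mathcal F$ of pairwise incompatible chordal fragments, each with at most $t$ vertices, has total weight at most $1.2$.

*Proof.* We define a strategy with $t+1$ rounds. In each round, choose some $F_0\in\mathcal F$ compatible with the current fragment, and stop if there is none. Go through the slots $(x,v,i)$ that are filled in $F_0$, in order of increasing $|x|$. Request each one that is, at that moment, an empty slot of the current fragment. The slots with $x=\emptyset$ come first, and they bring in all vertices of $F_0$.

A chordal fragment with at most $t$ vertices has at most $2^{n-1}t$ nonempty cliques, and hence at most $n2^{n-1}t$ flags. So the depth is at most $r=n2^nt^2$, and $K\ge8\cdot2^nr^2$.

We claim that a leaf $G$ compatible with some $F\in\mathcal F$ extends $F$. Let $H=F\cup G$. All intermediate fragments are induced in $H$, so $F$ is an available choice in every round. If $F$ is ever chosen, its vertices are brought in and the claim follows.

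Otherwise, consider a round that starts at $G_0$ and chooses $F_0\neq F$. These two members of $\mathcal F$ are incompatible, so one of the following holds.

- They differ on their set $W$ of common vertices. Both are compatible with $G_0$, so $W$ is not contained in $G_0$. The round brings in all of $W$.
- Some slot $(x,v,i)$ is filled by $u$ in $F$ and by another vertex in $F_0$. Then $x\cup\{u\}$ is not contained in $G_0$, since otherwise $G_0$ would fill the slot by $u$ and be incompatible with $F_0$. The round brings in $x$, which is a clique of $H$. It then ensures that the slot is filled, and only $u$ fills it in $H$.

In both cases the round adds a new vertex of $F$. This cannot happen $t+1$ times, which proves the claim.

No leaf extends two members of $\mathcal F$. Lemma 5.5 now gives $\frac78\sum_{F\in\mathcal F}\mathrm{wt}(F)\le1.04$. ∎

**Lemma 5.7.** Let $t$ and $K$ be as in Lemma 5.6. For each $\alpha\in[M]$, take a strategy of depth at most $t$, and label its chordal leaves by elements of a common set $Z$ with $|Z|\le M/2$. Then the strategies of two different $\alpha$ have compatible chordal leaves with the same label.

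*Proof.* By Lemma 5.5(b) with $F$ empty, the chordal leaves of each strategy have total weight at least $\frac78$. If the conclusion fails, then the chordal leaves with any one label are pairwise incompatible. Lemma 5.6 then gives $\frac78M\le1.2\,|Z|\le0.6\,M$, a contradiction. ∎

### 5.4 Proof of Theorem 3.7

An algorithm on a fixed input can be simulated by a strategy. To simulate a probe, first request $(\emptyset,v,i)$ for every legal value $(v,i)$ in the probe that is not yet a vertex. If the tuple in the probe is not a clique with the correct colors, answer $\bot$. Otherwise read the answer from the fragment, first requesting the slot if the probe selects an empty one.

Each probe takes at most $n$ requests. Every legal value mentioned becomes a vertex, and $\sqsubseteq$ preserves edges, non-edges and ranks. This gives the following property.

> $(**)$ If $F$ is the resulting leaf, then the simulated answers remain correct in every $H\sqsupseteq F$. If $H$ is pure, the actual run on $P(H)$ receives these answers and does not block.

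Now consider a compressor of cost $t$. Clearly $t\ge1$. Suppose that $K\ge8^{n+1}n^2(nt)^4$, and label each leaf by the output of its run. Lemma 5.7 gives two inputs with compatible leaves and the same output. Lemma 5.2 gives a pure $H$ extending both leaves. By $(**)$, the compressor is not injective on $P(H)$, a contradiction.

Hence $t>(K/(8^{n+1}n^6))^{1/4}$. The first part of the theorem was proved in Section 4.3. ∎

## 6 From Injections to Shannon Inequalities

### 6.1 Proof of Theorems 3.1 and 3.3

Suppose that (1) or (2) fails on $\Gamma_n$. Then it fails on an integer-valued polymatroid $h_1$, and also on $h=kh_1+h_0$ for a large integer $k$. By integrality, it fails on $h$ by at least 1. The profile $s_X=N^{h(X)}$ is $N$-strict. We show that every injective proof has cost $\Omega(N^{1/4})$ on these profiles. This gives the lower bounds with $\varepsilon=1/(4h(V))$.

**Information inequalities.** Take a proof of order $m$ for (2). Convert addresses to tuples before running it, and convert its output back to addresses. This adds $O(1)$ probes and shrinks the range by a factor of at least $N^m$. The result is a compressor, and Theorem 3.7 applies. This completes the proof of Theorem 3.3.

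**Containments.** If $\hom(Q_2,Q_1)$ is empty, then the containment is false and has no injective proof. Otherwise, let $\gamma$ be the number of pairs $(T,\varphi)$ in (1), and take a proof of order $m$ and cost $t$.

For each vector $\alpha\in[s_V]^m$, define a strategy as follows. It finds the $m$ tuples with these addresses and simulates the proof on them. It then requests all legal values in the output that are not yet vertices. Its depth is at most
$$t'=n(t+mn)+m\,|\mathrm{vars}(Q_2)|.$$
Suppose, for a contradiction, that $N\ge2\gamma$ and $N\ge8^{n+1}n^2t'^4$.

Let $F$ be a chordal leaf, and let $g$ be one of the $m$ components of its output. Extend $F$ to a pure fragment $H$ by Lemma 5.2. By $(**)$, $g$ is a homomorphism into $\mathcal D_{P(H)}$. Its values are therefore legal, so they are vertices of $F$. Each atom of $Q_2$ is sent to the projection of a tuple of $P(H)$ on an atom of $Q_1$. This has two consequences:

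- the map $\varphi$ sending $z$ to the color of $g(z)$ is a homomorphism $Q_2\to Q_1$;
- the image under $g$ of each atom is a clique of $H$, and hence of $F$.

Take a tree decomposition of $F$ into cliques $C_\tau$. The sets $g^{-1}(C_\tau)$ form a tree decomposition of $Q_2$. Let $(T,\chi)$ be obtained by reducing it. The map $g$ sends each bag $\chi(\tau)$ onto a clique $y_\tau$ of $F$ with color set $Y_\tau$.

The *code* of $g$ consists of $T$, $\varphi$, and the addresses of the $y_\tau$ over $X_\tau$, read in $F$. By Lemma 4.1, the code determines $g$ in any given pure extension of $F$. The number of possible codes is at most
$$\sum_{T,\varphi}N^{(E_T\circ\varphi)(h)}\le\gamma N^{h(V)-1}\le s_V/2.$$

Label $F$ by the codes of its $m$ outputs. Lemma 5.7, with $M=s_V^m$, gives two different address vectors with compatible leaves and equal labels. Extend both leaves to one pure fragment $H$. On $P(H)$ the two inputs differ, because their addresses differ. Neither run blocks, and their outputs coincide. This contradicts Definition 2.2, so $t=\Omega(N^{1/4})$.

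It follows that (iv) implies (i). Section 4 showed that (i) implies (ii) and (iii), and each of these implies (iv).

Finally, (i) fails exactly when some $h\in\Gamma_n$ satisfies $h(V)\ge1+(E_T\circ\varphi)(h)$ for all $(T,\varphi)$. This is a linear program of exponential size. ∎

### 6.2 Verification of Example 3.5

Let $h$ be the direct sum of 12 copies of $h^*$, so that $h(V)=408$. Let $T$ be the join tree of $Q_2$ in which every other atom is a child of the central one. Each homomorphism $\varphi$ sends all $R$-atoms to the same copy. Hence
$$(E_T\circ\varphi)(h)=34+(11\cdot34-276)+275=407.$$

No other decomposition $T'$ gives a larger value. To see this, let $G$ be the chordal graph obtained by making each bag of $T'$ a clique, with each variable as its own color. The proof of Lemma 5.3, with $K=1$, applies to the polymatroid $Z\mapsto h(\varphi(Z))$, for which $e(G)=(E_{T'}\circ\varphi)(h)$.

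Add the variables atom by atom, starting at the root of $T$. For each new variable, let $x$ consist of the earlier variables of its atom. Summing the bounds of the lemma gives $e(G)\le(E_T\circ\varphi)(h)$. Thus (1) fails on $h$.

### 6.3 Proof of Corollary 3.8

Let $P$ consist of the tuples of the good addresses, and assume that it is nonempty. Different good addresses give different tuples, and the rank tables restrict to an index on $P$ with profile $s$. So the entropy $\eta$ of the uniform distribution on $P$ satisfies $\eta(Y|X)\le\log d_{Y|X}$. By (3),
$$11\log|P|\le\sum_i\eta(V|A_i)+\sum_j\eta(B_j)\le(11\cdot34-1)\log N.$$
This proves the first claim.

A reduction of depth $t$ has one decision tree for each value of the map. It also has one for each pair of distinct arguments, which must output a solution whenever the pair collides. Suppose that $N$ is large and $t\le cN^{1/4}$, for a sufficiently small constant $c>0$.

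As in Section 5.4, some two arguments have compatible leaves and the same value. Starting from the union of these leaves, simulate the tree for this pair, and then the three tests on its output. Answer every request by a free extension. This is possible because only $O(t+1)$ vertices occur.

All answers are correct in the final fragment, so the tests succeed. Complete the tables arbitrarily. On the resulting instance the pair collides, yet the reduction outputs a good address, a contradiction. ∎

## 7 Conclusion and Discussion

Over entropic functions, inequality (1) characterizes containment in acyclic queries and is undecidable. Over polymatroids, it characterizes the containments with constant-cost injective proofs, for all Boolean conjunctive queries, and is decidable.

**Indexes on the Base Relations.** Our algorithms may use an index on every projection of a set of answers. This makes the lower bound stronger, but the upper bound relies on it. We do not know which containments can be proved using only indexes on the atoms of $Q_1$, as in Example 2.3.

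**The Copy Lemma.** The usual proof of (3) adds a conditionally independent copy of a variable and then applies a Shannon inequality. Sampling the copy takes only a few probes. What our model lacks is an index on the enlarged relation. It would be interesting to classify inequalities by the number of additional indexes they need.

**Discussion of Earlier Work.** Totally uniform relations as a model for entropy go back to Chan and Yeung [5]. Hammer, Romashchenko, Shen and Vereshchagin [10] showed that the valid information inequalities are those that hold for Kolmogorov complexity. That is a statement about encodings with unlimited resources, and it parallels Proposition 2.4. Theorem 3.3 shows that limiting the probes leaves exactly the Shannon inequalities.

Ikenmeyer and Pak [11] study combinatorial interpretations of inequalities through membership in $\#\mathrm P$, in a model without rank and select. The rewriting rules of Section 4.2 were introduced in [3] for query evaluation. The truncation in Lemma 4.3 follows an idea used for submodular width by Marx [15] and by Abo Khamis and Chen [1].

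Arguments that extend small partial structures are standard in proof complexity; see Riis [17] and Müller [16]. The ingredient added here is the weight built from $E_T$, together with Lemma 5.3, which charges a factor $1/K$ for every unexpected edge.

## References

1. M. Abo Khamis and H. Chen. Jaguar: a primal algorithm for conjunctive query evaluation in submodular-width time. Preprint, 2026.
2. M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo and D. Suciu. Bag query containment and information theory. arXiv:1906.09727, 2019.
3. M. Abo Khamis, H. Q. Ngo and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017. arXiv:1612.02503.
4. M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.
5. T. H. Chan and R. W. Yeung. On a relation between information inequalities and group theory. *IEEE Trans. Inf. Theory* 48, 2002.
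6. A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.
7. S. Chaudhuri and M. Y. Vardi. Optimization of real conjunctive queries. *PODS*, 1993.
8. R. Chen. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
9. N. Fleming, S. Grosser, S. Jain, J. Li, H. Ren, M. Shirley and W. Yuan. Total search problems in ZPP. *ITCS*, 2026.
10. D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *J. Comput. Syst. Sci.* 60, 2000.
11. C. Ikenmeyer and I. Pak. What is in #P and what is not? *FOCS*, 2022.
12. G. Konstantinidis, X. Li and F. Mogavero. Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121, 2026.
13. S. Kopparty and B. Rossman. The homomorphism domination exponent. *European J. Combin.* 32, 2011.
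14. T. T. Lee. An information-theoretic analysis of relational databases, parts I and II. *IEEE Trans. Software Eng.* 13, 1987.
15. D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60, 2013.
16. M. Müller. Typical forcings, NP search problems and an extension of a theorem of Riis. *Ann. Pure Appl. Logic* 172, 2021.
17. S. Riis. A complexity gap for tree resolution. *Comput. Complexity* 10, 2001.
18. Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory* 44, 1998.

## A Proof of Proposition 2.4

Suppose that the containment holds or the inequality is valid. The algorithm selects every slot $(x,v,i)$, in order of increasing $|x|$, which takes $O(s_V)$ probes. If it does not block, then the index is full and the algorithm knows $P$. The set of inputs is no larger than the set of permitted outputs. The algorithm applies an injection chosen as a function of $P$.

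Conversely, an injective proof gives the corresponding inequality between cardinalities for every totally uniform $P$. For (2), this implies validity, because the entropies of totally uniform relations generate the closed entropic cone [5].

For a containment, let $\mathcal D$ be a database on which $Q_1$ has $p\ge1$ answers. Let $P$ be the set of sequences of $pk$ answers in which each answer occurs exactly $k$ times. View each sequence as a $V$-tuple over the direct power $\mathcal D^{pk}$. Permutations of the positions act transitively on $P$ and commute with projections, so $P$ is totally uniform. Since $\mathcal D_P\subseteq\mathcal D^{pk}$,
$$\frac{(pk)!}{(k!)^p}=|P|\le|\hom(Q_2,\mathcal D_P)|\le|\hom(Q_2,\mathcal D)|^{pk}.$$
Taking $pk$-th roots and letting $k\to\infty$ gives $p\le|\hom(Q_2,\mathcal D)|$. ∎

## B Proof of Lemma 4.2

We follow [3], and discard terms that are identically zero. By Farkas' lemma, for some $k$ there is an identity
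$$kE=kL+\sum_{\mathcal M}h(Y|X)+\sum_{\mathcal S}\big[h(I)+h(J)-h(IJ)-h(I\cap J)\big],$$
where $\mathcal M$ and $\mathcal S$ are finite multisets.

Suppose that some term of $kL$ remains. Evaluate the identity at the polymatroid equal to 1 on all nonempty sets. This shows that the left side has an unconditioned term $h(W)$. Comparing the coefficients of $h(W)$ shows that one of four cases applies.

1. The term $h(W)$ occurs in $kL$. Set it aside on both sides.
2. The left side contains some $h(Y|W)$. Replace the two terms by $h(Y)$.
3. The multiset $\mathcal M$ contains some $h(W|X)$. Delete it, and replace $h(W)$ by $h(X)$ on the left.
4. The multiset $\mathcal S$ contains a pair $\{W,J\}$. Delete it. On the left, replace $h(W)$ by $h(W\cap J)+h(WJ|J)$, using the first and last rules of Table 1.

Each step preserves the identity. It also decreases the number of terms on the left plus $2|\mathcal M|+2|\mathcal S|$. So the process ends, with all terms of $kL$ set aside. ∎
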